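# On the Cost of Short Weights in Neural Networks with Piecewise Linear Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a network of saturated linear units must grow before its weights can be made short. DasGupta, Siegelmann and Sontag showed that their 3-node network on $n$ binary inputs never needs weights of more than $O(n\log n)$ bits. We show that with more layers neither this bound nor any other polynomial bound can be restored without exponential growth.

Fix $c\ge2$. For every sufficiently large $k\le\log_2 n$, some Boolean function is computed by a network of width four with at most $k$ nodes, yet requires size $2^{\Omega(k)}$ in every piecewise linear network, of any depth, whose parameters are fractions with $n^c$-bit numerators and denominators. Here size is the total number of breakpoints of the activations. Size $2^{O(k)}$ always suffices. When $k$ is fixed and $n$ is large, the lower bound already holds for loading a set of at most $n$ examples.

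## 1 Introduction

A training algorithm must eventually write down the network it has found. The length of that description depends on the number of nodes and on the number of bits in each weight. This paper concerns the exchange between these two resources.

All networks here are feedforward. A node with inputs $u_1,\dots,u_r$ outputs

$$\sigma\Big(\sum_{i=1}^r a_iu_i+b\Big),$$

where $\sigma$ is its activation function. The main example is the saturated linear function $\pi(t)=\min\{1,\max\{0,t\}\}$. The output node uses the threshold function $\mathcal H$, which is $1$ for $t>0$ and $0$ otherwise.

Three questions can be asked about the length of weights. The first is how long they must be in a *given* architecture. For a threshold gate on $n$ binary inputs, the worst case is $\Theta(n\log n)$ bits [13, 8]. Li, Reichman, Williams and Wu [11] bound the magnitude of weights in sigmoidal circuits of depth two. Exact regression by ReLU networks with two outputs can require irrational weights [1].

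The second question is what long weights can accomplish. He and Papakonstantinou [10] use them to compute every Boolean function with $O(2^{n/2})$ ReLUs of constant fan-in, roughly the square root of the usual circuit size.

The third question, which is ours, is how large a network is needed to *remove* long weights when the architecture may be changed freely. Maass [12] showed that piecewise linear networks of constant depth can be given weights of polynomial length at a polynomial cost in size. His construction duplicates nodes, and its cost is exponential in the depth. Known lower bounds for piecewise linear networks that come from communication complexity [17] hold for arbitrary real weights, so they do not distinguish long weights from short ones. The exponential separation of Pan and Srikumar [15] concerns simulation by shallow threshold networks.

Our starting point is the paper of DasGupta, Siegelmann and Sontag [3], who proved that loading a network with two hidden $\pi$-nodes is NP-complete. For membership in NP, they describe its classifications by three hyperplanes and conclude that weights of $O(n\log n)$ bits suffice. They ask what happens with more layers. They also suggest changing the architecture as a way around obstacles that are proved for a fixed one.

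We show that their bound on the weights fails with more layers, and that changing the architecture repairs it only at exponential cost. For fixed $c\ge2$ and large $k\le\log n$, reproducing a $k$-node network with $n^c$-bit weights takes size $2^{\Theta(k)}$ in the worst case. Moreover, a single sequence of functions with $O(\log n)$-node networks needs size $n^{\Omega(1)}$ under each polynomial bound on the weights. The competing network may have any depth, any connections, and different piecewise linear activations at different nodes. We know of no earlier lower bound of this kind. Training with parameters of polynomial length is studied in [5], and our result shows what that restriction can cost.

Throughout, a weight is written as a fraction of two binary integers. We make no claim about floating-point notation.

The paper is arranged as follows.

- Section 2 defines the model and recalls the exponential upper bound.
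- Section 3 proves the lower bound for Boolean functions.
- Section 4 proves it for training sets of at most $n$ examples, when the network sizes are fixed.
- Section 5 lists open problems.

### 1.1 Some standard tools

Logarithms have base 2. We use the following facts.

**Threshold weights** [13]. The indicator of an open or closed halfspace, restricted to $\{0,1\}^n$, is computed by an $\mathcal H$-node whose weights and threshold are integers of $O(n\log n)$ bits.

**Diagonal dominance.** A square matrix is nonsingular if, in each row, the absolute value of the diagonal entry exceeds the sum of the absolute values of the other entries.

**The Littlewood–Offord–Erdős inequality** [6]. Suppose $r$ real numbers have absolute value greater than $w>0$. A uniformly random subset sum lies in a given closed interval of length $w$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}$.

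**Nets** [9, 2]. Given a distribution on a finite set and a family of subsets of VC dimension $v\ge1$, some set of $O_\epsilon(v)$ points meets every member of probability at least $\epsilon$. Boolean combinations of a bounded number of halfspaces in $\mathbb R^m$ have VC dimension $O(m)$.

## 2 Preliminaries and previous works

### 2.1 Networks, size and precision

A *piecewise linear network* is an acyclic network in which each node may read all inputs and all earlier nodes. Each activation has a finite, nonempty list of breakpoints. It is affine on the open intervals that they determine, and has arbitrary specified values at the breakpoints. The output activation is $\mathcal H$.

The *size* is the total number of breakpoints over all nodes. In a *$\pi$-network* every hidden activation is $\pi$, so the size is between the number of nodes and twice that number. A network is *layered* if each layer reads only the preceding one, and its *width* is the largest number of nodes in a layer.

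The *parameters* are the weights, the thresholds, and the numbers that describe the activations. A network has *precision $L$* if each parameter is a fraction whose numerator and denominator have absolute value at most $2^L$. It *loads* a set of labeled binary examples if it gives each one its label.

### 2.2 Polyhedral separation and short weights

In a network of size $s$, compare the weighted input of every node with each of its breakpoints. The resulting vector in $\{-,0,+\}^s$ is the *pattern* of the network input. It determines the output.

**Lemma 2.1** *For a network of size $s$ there is a space $V$ of linear forms on $\mathbb R^n$, with $\dim V\le s$, that has the following property. For every pattern that occurs, there are affine functions $g_1,\dots,g_s$ with linear parts in $V$ such that an input $u$ has that pattern if and only if $(\operatorname{sgn}g_i(u))_i$ equals it.*

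*If the precision is $L\ge1$ and $n\ge\max\{s,6\}$, each $g_i$ can be taken to have integer coefficients whose absolute values sum to at most $2^{6n^2L}$.*

**Proof.** Let $V$ be spanned by the vectors of weights with which the nodes read the inputs. Replace each activation by the affine piece, or the constant, that the pattern selects. The differences between weighted inputs and breakpoints become affine functions $g_i$ with linear parts in $V$. Both directions of the equivalence follow by induction along the network.

There are at most $s(n+s)+6s\le3n^2$ parameters. Expand $g_i$ along paths. Each term is a product of distinct parameters, possibly times one input, and different terms use different sets of parameters. Multiply $g_i$ by the product of all the denominators, taken positive. This leaves at most $2^{3n^2}$ terms, each with an integer coefficient of absolute value at most $2^{3n^2L}$. □

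The following upper bound is the standard combination of polyhedral separation with short threshold weights; compare [3, 12].

**Theorem 2.1** *A Boolean function computed by a piecewise linear network of size $s$ with real parameters is computed by a $\pi$-network with $2^{O(s)}$ nodes and precision $O(n\log n)$.*

**Proof.** An input fails to have a given pattern exactly when it lies in one of at most $2s$ halfspaces. Test these by threshold nodes with short integer weights, and take their NOR. Then take the OR over the at most $3^s$ patterns with output $1$. All weighted inputs are integers, and $\pi$ agrees with $\mathcal H$ on the integers. □

## 3 The Lower Bound For Networks With Short Weights

**Theorem 3.1** *There is an absolute constant $C$ with the following property. For all integers $c\ge1$, $s\ge2$ and $n\ge(cs)^{Cc}$, there is a function $F:\{0,1\}^n\to\{0,1\}$ with $F(0)=0$ such that:*

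**(a)** *$F$ is computed by a layered $\pi$-network of width four, with at most $Cc\log(cs)$ nodes and precision $n^{8c}$;*

**(b)** *$F$ is not computed by any piecewise linear network of size at most $s$ and precision $n^c$.*

**Corollary 3.1** *Fix an integer $c\ge2$, and let $k$ be sufficiently large and $n\ge2^k$. In the worst case, the size needed to reproduce a $k$-node $\pi$-network on $\{0,1\}^n$ by a piecewise linear network of precision $n^c$ is $2^{\Theta(k)}$.*

**Corollary 3.2** *There are a constant $\gamma>0$ and Boolean functions $F_n$ of $n$ variables, computed by $\pi$-networks with $O(\log n)$ nodes, with the following property. For every fixed integer $c\ge1$ and all large $n$, a piecewise linear network of precision $n^c$ that computes $F_n$ has size at least $n^{\gamma/c^2}$.*

Since $\pi(t)=\max\{0,t\}-\max\{0,t-1\}$, the small networks can also be built from twice as many ReLUs.

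The function $F$ compares two sparse binary numbers after shifting one of them. To shorten its weights, a network would have to close up the gaps between occupied binary places. We show that doing so for all shifts takes many linearly independent weight vectors. The steps are as follows.

1. Defining $F$ and computing it with a small network [subsection 3.1].
2. Extracting two matrices of low rank from any network that violates (b) [subsection 3.2].
3. Proving that such matrices contain a very large entry [subsection 3.3].

The corollaries are proved in subsection 3.4.

### 3.1 The Shifted Comparison Function

Put

$$h=45c,\qquad \nu=\lfloor n^{1/7}\rfloor,\qquad M=\nu^4,\qquad \Lambda=6n^{c+2}.$$

Let $R$ be the least power of two greater than $hs^2$. Then $R\le90cs^2\le(cs)^9$, so $R^h\le n^{405/C}$. For $C$ large enough,

$$R^h\le\nu^{1/2},\qquad s\le\nu^{1/4},\qquad c\le\log n. \tag{1}$$

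Also $n\ge2^C$, so we may assume that $n$ exceeds any absolute constant.

For $0\le q\le h$ let

$$W_q=\Big\{\sum_{r<q}a_r\nu^r:\ a_r\in\{0,\dots,R-1\}\Big\},$$

with $W_0=\{0\}$. The set of *shifts* is $J=W_h$. It has $R^h$ elements.

For $0\le q<h$ and an integer $i$ with $-R\le i\le\nu$, call the set $i\nu^q-W_q$ *level $i$ of scale $q$*. Let $\Omega$ be the union of all levels of all scales, and let $\Omega'=\Omega-J$. By (1),

$$|\Omega|\le\nu R^h\le\nu^{3/2},\qquad |\Omega'|\le|\Omega|\,|J|\le\nu^2 .$$

There are input bits $x_{p,b}$ for $p\in\Omega$ and $y_{p,b}$ for $p\in\Omega'$, where $0\le b<M$. They encode the numbers

$$X=\sum_{p,b}2^{Mp+b}x_{p,b},\qquad Y=\sum_{p,b}2^{Mp+b}y_{p,b}.$$

Let $K=h\log R$, and let $m_1,\dots,m_K$ list the numbers $2^a\nu^q$ with $0\le a<\log R$ and $0\le q<h$. Further input bits $z_1,\dots,z_K$ encode the shift $j=\sum_i z_im_i\in J$. Define

$$F=1\quad\Longleftrightarrow\quad X>2^{Mj}\,Y .$$

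At most $2\nu^6+K\le n$ inputs are used, and $F$ ignores the rest. Clearly $F(0)=0$.

**Proof of Theorem 3.1(a).** Put $\varepsilon=2^{-3M\nu^h}$, $Y_0=Y$ and $Y_i=2^{Mm_iz_i}Y_{i-1}$. Put $Z_1=\sum_i z_i2^{-i}$ and $Z_{i+1}=2Z_i-z_i$. All of $\varepsilon X$, $\varepsilon Y_i$ and $Z_i$ lie in $[0,1]$, where $\pi$ is the identity.

The first layer computes $\varepsilon X$, $\varepsilon Y_0$ and $Z_1$. For each $i=1,\dots,K$, two more layers compute

$$(\varepsilon X,\ \varepsilon Y_{i-1},\ Z_i,\ z_i)\qquad\text{and then}\qquad(\varepsilon X,\ \varepsilon Y_{i-1},\ Z_{i+1},\ z_i\varepsilon Y_{i-1}).$$

Their last nodes use the identities

$$z_i=\pi\big(1+2^K(Z_i-\tfrac12)\big),\qquad z_i\varepsilon Y_{i-1}=\pi(\varepsilon Y_{i-1}+z_i-1).$$

The first identity holds because $Z_i$ is a multiple of $2^{-K}$ whose first binary digit is $z_i$. The value

$$\varepsilon Y_i=\varepsilon Y_{i-1}+(2^{Mm_i}-1)\,z_i\varepsilon Y_{i-1}$$

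is an affine function of the second of these layers, so the construction can continue. The output is $\mathcal H(\varepsilon X-\varepsilon Y_K)$.

There are $8K+4\le Cc\log(cs)$ nodes. All positions lie in $[-2\nu^h,\nu^h]$, so the precision is at most $5M\nu^h\le n^{8c}$. □

### 3.2 From A Network To Matrices Of Low Rank

Put $\Gamma_0=2^{\nu^{7/2}}$.

**Definition 3.1** A *shift system* consists of a finite set $D$ and two real matrices

$$\alpha=\big(\alpha_j(p,d)\big),\qquad \beta=\big(\beta_j(p,d)\big).$$

Their rows are indexed by $J$, and their columns by $\Omega\times D$ and $\Omega'\times D$ respectively. Both have rank at most $s$, and for every $j\in J$:

**(I)** $|\alpha_j(p,d)-\beta_j(p-j,d)|\le2$ for all $p\in\Omega$ and $d\in D$;

**(II)** $|\alpha_j(p,d)|\le1$ whenever $p\le0$;

**(III)** $|\alpha_j(1,d)|\ge\Gamma_0$ for some $d\in D$.

**Lemma 3.1** *If a network of size at most $s$ and precision $n^c$ computes $F$, there is a shift system in which every entry of $\alpha$ has absolute value at most $2^\Lambda$.*

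Step 2 below uses a maximal dissociated set, as in the first inverse Littlewood–Offord theorem of Tao and Vu [16]. Step 4 uses the familiar exchange of halves of two inputs from communication complexity.

**Proof.** By declaring redundant breakpoints, assume that the size is exactly $s$.

**Step 1: a seminorm for each shift.** Let $u$ be a binary input, and let $g_1,\dots,g_s$ be the integer affine functions that Lemma 2.1 assigns to its pattern. Put $e_i=\lfloor\log|g_i(u)|\rfloor$, or $e_i=0$ if $g_i(u)=0$. The *type* of $u$ is its pattern together with $e_1,\dots,e_s$. By (1), there are at most $(3\Lambda+3)^s\le2^\nu$ types.

To a type, attach the linear parts $f_1,\dots,f_s\in V$ of the functions $2^{-e_i}g_i$, and the seminorm $\|v\|=\max_i|f_i(v)|$. Two properties hold.

**(A)** If $u$ and $u'$ both have this type, then $\|u-u'\|<1$.

**(B)** If $u$ has this type, $u'$ is binary and $\|u-u'\|<1$, then $F(u')=F(u)$.

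Property (A) is immediate from the definition. For (B), we have $|g_i(u')-g_i(u)|<2^{e_i}$. A nonzero value $g_i(u)$ therefore keeps its sign. A zero value stays zero because $g_i(u')$ is an integer. So $u'$ has the same pattern as $u$.

Fix $j\in J$, and identify sets of input variables with their indicator vectors. The *generators* for $j$ are the following pairwise disjoint sets, where $p\in\Omega$ and $0\le b<M$:

$$\{x_{p,b},\,y_{p-j,b}\}\quad(p\ge1),\qquad\qquad \{x_{p,b}\}\ \text{ and }\ \{y_{p-j,b}\}\quad(p\le0). \tag{2}$$

Letting $b$ vary groups them into at most $2|\Omega|$ *blocks* of $M$ generators each.

Consider the inputs formed by the code $z$ of $j$ together with an arbitrary subset of the generators. At least a fraction $2^{-\nu}$ of them share one type. Call these inputs *typical*, and write $\|\cdot\|_j$ for the seminorm of that type.

**Step 2: a few generators approximate the rest.** Choose a maximal set $E_j$ of generators such that every nontrivial combination of them with coefficients in $\{0,\pm1\}$ has seminorm at least $1$.

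By (A), two distinct typical inputs cannot agree on all generators outside $E_j$. Hence the fraction of typical inputs is at most $2^{-|E_j|}$, and $|E_j|\le\nu$.

By maximality, every generator $\tau$ has coefficients $\kappa_j(\tau,\omega)\in\{0,\pm1\}$ with

$$\Big\|\tau-\sum_{\omega\in E_j}\kappa_j(\tau,\omega)\,\omega\Big\|_j<1. \tag{3}$$

For $\tau\in E_j$, take $\tau$ itself as the sum.

**Step 3: one set of directions for all shifts.** For every $j$, every block $\tau_0,\dots,\tau_{M-1}$ for $j$, and every $\omega\in E_j$, impose on $d\in\mathbb R^M$ the equation

$$\sum_b\kappa_j(\tau_b,\omega)\,d_b=0. \tag{4}$$

There are at most $2|\Omega||J|\nu\le2\nu^3$ equations. Let $D$ be the set of their common solutions in $\{0,\pm1/M\}^M$. By (3) and (4), every block for $j$ satisfies

$$\Big\|\sum_b d_b\tau_b\Big\|_j\le1\qquad(d\in D). \tag{5}$$

Write $\mathbf x_p(d)$ for the vector with entry $d_b$ at $x_{p,b}$ and zeros elsewhere. Define $\mathbf y_p(d)$ in the same way.

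**Step 4: one of these directions is long.** Fix $j$. By averaging, at least $2^{M-\nu}$ typical inputs agree outside the block with $p=1$. Each is specified by a string $\xi\in\{0,1\}^M$, which appears both in $x_{1,\cdot}$ and in $y_{1-j,\cdot}$.

Take two of them, $u$ and $u'$, whose strings satisfy $\sum_b2^b\xi_b>\sum_b2^b\xi'_b$. Then

$$F\big(u'+\mathbf x_1(\xi-\xi')\big)=1,\qquad F\big(u-\mathbf x_1(\xi-\xi')\big)=0.$$

Indeed, in $X-2^{Mj}Y$ the positions $p\ge2$ cancel. Position $1$ contributes at least $2^M$ in the first case and at most $-2^M$ in the second. The positions $p\le0$ contribute less than $2^M$ in absolute value. Since $F(u)=F(u')$, property (B) gives

$$\|\mathbf x_1(\xi-\xi')\|_j\ge1. \tag{6}$$

Evaluate the left sides of all equations (4) at each string $\xi$. At least

$$2^{M-\nu}(2M+1)^{-2\nu^3}\ge2^{M/2}$$

of the strings give the same values. For any two of these, $(\xi-\xi')/M\in D$.

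By (6), their images $\big(f_i(\mathbf x_1(\xi))\big)_{i\le s}$ are at mutual distance at least $1$ in the maximum norm. A cube of side $T$ in $\mathbb R^s$ holds at most $(T+1)^s$ such points. Hence one of the forms $f_i$, call it $f^{(j)}$, satisfies for some $d\in D$

$$|f^{(j)}(\mathbf x_1(d))|\ge\frac{2^{M/(2s)}-1}{M}\ge\Gamma_0 .$$

The last inequality uses $M/s\ge\nu^{15/4}$.

Finally, set

$$\alpha_j(p,d)=f^{(j)}(\mathbf x_p(d)),\qquad \beta_j(p,d)=-f^{(j)}(\mathbf y_p(d)).$$

All the forms $f^{(j)}$ lie in $V$, and $D$ does not depend on $j$, so both ranks are at most $s$. Conditions (I) and (II) follow from (2) and (5), and (III) was just proved. The bound $2^\Lambda$ comes from Lemma 2.1. □

### 3.3 Low Rank Forces Large Entries

**Lemma 3.2** *In every shift system, some entry of $\alpha$ has absolute value greater than $2^\Lambda$.*

The idea is that a row whose growth slows down has a peak once its columns are rescaled geometrically. A matrix of low rank has few distinct peak positions, much as tropical rank is bounded by the rank of any lift [4]. But the peak positions in $\alpha$ and $\beta$ together determine the shift, so few rows can slow down. The growth reached at the end of one scale then starts the next, in the spirit of the repeated squaring in [7].

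**Proof.** Put $\lambda=n^{1/15}$ and $\Gamma_{q+1}=\Gamma_q^{\lambda}$. By (1), $\lambda\le(\nu-R)/(4R)$.

For $0\le q\le h$, call $j$ *$q$-good* if

$$|\alpha_j(\nu^q-w,d)|\ge\Gamma_q\quad\text{for some }w\in W_q\text{ and }d\in D.$$

By (III), every shift is $0$-good.

Fix $q<h$. The set $J$ splits into $R^{h-1}$ lines $\{j_0+a\nu^q:0\le a<R\}$. We claim that *on each line, at most $s^2$ shifts are $q$-good but not $(q+1)$-good*.

Fix a line. Let $B$ be the set of indices $a$ of such shifts, and write $\Gamma=\Gamma_q$. For $a\in B$ and $-R\le i\le\nu$, put

$$A_a(i)=\max_{w\in W_q,\ d\in D}\big|\alpha_{j_0+a\nu^q}(i\nu^q-w,\,d)\big|.$$

The levels $i>\nu-R$ together form the set $\nu^{q+1}-W_{q+1}$. Therefore

$$A_a(i)\le1\ \ (i\le0),\qquad A_a(1)\ge\Gamma,\qquad A_a(i)<\Gamma^\lambda\ \ (i>\nu-R). \tag{7}$$

**Choice of the rescaling.** We choose $\rho\in[\Gamma^{1/(4R)},\Gamma^{1/(2R)}]$ so that, for each $a\in B$, any two nonzero numbers $A_a(i)\rho^{-i}$ with different $i$ differ by a factor greater than $4R$.

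Each $a$ and each pair of levels excludes an interval of length at most $2\log(4R)$ for $\log\rho$. There are at most $2\nu$ levels, so the excluded length is at most $4R\nu^2\log(4R)$. The available length is at least $\nu^{7/2}/(4R)$, which is larger because $R^2\le\nu$. So $\rho$ exists, and $\rho\ge8R$.

By (7), the number $A_a(i)\rho^{-i}$ is at least $\rho^{2R-1}$ for $i=1$, at most $\rho^R$ for $i\le0$, and at most $1$ for $i>\nu-R$. Hence its maximum $\mu_a$ is attained at a level $i_a$ with $1\le i_a\le\nu-R$, and

$$\mu_a\ge\rho^{2R-1},\qquad A_a(i)\rho^{-i}\le\frac{\mu_a}{4R}\quad(i\ne i_a). \tag{8}$$

Let $w_a$ and $d_a$ attain the maximum that defines $A_a(i_a)$.

**The numbers $i_a$ take at most $s$ values.** Choose elements of $B$ with distinct values $i_a$. For each chosen $a$, take row $j_0+a\nu^q$ of $\alpha$ and column $(i_a\nu^q-w_a,d_a)$, and multiply that column by $\rho^{-i_a}$. The resulting square matrix has order at most $R$, so by (8) it is diagonally dominant. Its order is therefore at most $\operatorname{rank}\alpha\le s$.

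**The numbers $i_a-a$ take at most $s$ values.** Choose elements of $B$ with distinct values $i_a-a$. For each chosen $a$, take row $j_0+a\nu^q$ of $\beta$, multiplied by $\rho^{-a}$, and column

$$\big((i_a-a)\nu^q-w_a-j_0,\ d_a\big),$$

multiplied by $\rho^{-(i_a-a)}$.

Consider the entry in the row of $a'$ and the column of $a$, and put $i=i_a-a+a'$. Then $-R\le i\le\nu$, and $i=i_{a'}$ exactly when $a=a'$. By (I), this entry differs from

$$\rho^{-i}\,\alpha_{j_0+a'\nu^q}(i\nu^q-w_a,\ d_a)$$

by at most $2\rho^{R}\le\mu_{a'}/(4R)$.

So in the row of $a'$, the diagonal entry has absolute value greater than $\mu_{a'}/2$, and by (8) every other entry has absolute value at most $\mu_{a'}/(2R)$. This matrix is also diagonally dominant, and its order is at most $\operatorname{rank}\beta\le s$.

The pair $(i_a,\ i_a-a)$ determines $a$. Thus $|B|\le s^2$, which proves the claim.

Summing over all lines and all $q$, at most $hs^2R^{h-1}<R^h$ shifts fail to be $h$-good. So some shift is $h$-good, and

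$$\log\Gamma_h=\nu^{7/2}n^{3c}>6n^{c+2}=\Lambda. \qquad\square$$

**Proof of Theorem 3.1(b).** If such a network existed, Lemma 3.1 would give a shift system contradicting Lemma 3.2. □

### 3.4 The Cost Of Polynomial Precision

**Proof of Corollary 3.1.** The upper bound is Theorem 2.1. For the lower bound, take $s=\lfloor2^{k/(Cc)}/c\rfloor$. For large $k$ we have $s\ge2$, $Cc\log(cs)\le k$ and $(cs)^{Cc}\le2^k\le n$. So Theorem 3.1 applies. □

**Proof of Corollary 3.2.** Let $n$ be large and $m=\lceil\sqrt n\rceil$. For each power of two $q\le(\log n)^{1/3}$, put $s_q=\lfloor n^{1/(4Cq^2)}\rfloor$. Then $s_q\ge2$ and

$$(qs_q)^{Cq}\le q^{Cq}n^{1/4}\le m.$$

Apply Theorem 3.1 with parameters $q$, $s_q$ and $m$, using disjoint sets of variables for different $q$. Let $F_n$ be the OR of the resulting functions.

On a finite set of inputs, a threshold node can be replaced by a sufficiently steep $\pi$-node. So $F_n$ has a $\pi$-network with at most

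$$1+\sum_qCq\log(qs_q)=O(\log n)$$

nodes.

Given $c$, take the power of two $q$ with $2c\le q<4c$. In a network of precision $n^c\le m^q$ for $F_n$, set all variables outside the set for $q$ to zero. By Theorem 3.1(b), its size exceeds $s_q$, and is therefore at least $n^{1/(64Cc^2)}$. □

## 4 Small Training Sets Which Force Long Weights

The loading problem of [3] has only $O(n)$ examples, whereas Theorem 3.1 concerns the whole cube. For networks of fixed size, a small training set is enough.

**Theorem 4.1** *Fix integers $c\ge1$ and $s\ge2$. For all sufficiently large $n$ there is a set of at most $n$ labeled points of $\{0,1\}^n$ with the following properties. It is loaded by a layered $\pi$-network of width four with at most $Cc\log(cs)$ nodes. It is not loaded by any piecewise linear network of size at most $s$ and precision $n^c$.*

We replace Lemma 3.1 by a statement about hyperplanes that cut edges of the cube.

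Let $I$ be a finite set and $\zeta\in I$. Let $\mathcal T$ be a family of subsets of $I$, partitioned into three classes, each consisting of pairwise disjoint sets. Take $N$ disjoint copies of $I$, and indicate the copy by a superscript.

An *edge* is a pair $(u,u+\zeta^t)$, where $u$ is a disjoint union of copies of members of $\mathcal T$ and $\zeta^t\notin u$. An affine function $g$ *cuts* this edge if $g(u)\le0\le g(u+\zeta^t)$ and the two values differ. A linear form $f$ *fits* copy $t$ if

$$f(\zeta^t)>0\qquad\text{and}\qquad |f(\tau^t)|\le f(\zeta^t)/10\quad\text{for all }\tau\in\mathcal T .$$

**Lemma 4.1** *For every integer $H\ge1$ and every $\delta>0$ there is an $N$ with the following property. For all $I$, $\zeta$ and $\mathcal T$, there is a set of $O_{H,\delta}(|I|)$ edges such that, whenever $H$ affine functions together cut all these edges, their linear parts together fit at least $(1-\delta)N$ copies.*

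The proof is in the appendix.

**Proof of Theorem 4.1.** Keep the parameters of subsection 3.1. Let $I$ consist of the variables $x_{p,b}$ and $y_{p,b}$, together with a duplicate $y'_{p,b}$ of each $y_{p,b}$. Put $b_0=\lfloor M/2\rfloor$ and $\zeta=x_{1,b_0}$.

For each shift $j$, let $\mathcal T_j$ have these three classes:

- the generators (2);
- the sets $\{x_{1,b},\,y'_{1-j,b}\}$ for $0\le b<M$;
- the sets $\{x_{1,b+1},\,y_{1-j,b},\,y'_{1-j,b}\}$ for $0\le b<M-1$.

Take $N$ from Lemma 4.1 with $H=2s3^s$ and $\delta=1/(2R^h)$. These numbers do not depend on $n$.

The inputs are the $N$ copies of $I$ and the bits $z$. For every $j$ and every edge that the lemma supplies for $\mathcal T_j$, label $u$ with $0$ and $u+\zeta^t$ with $1$, in both cases with $z$ encoding $j$. The numbers of variables and of examples are $O(\nu^6)=o(n)$. Pad the examples with zeros to length $n$.

**The small network loads these examples.** Give every copy and duplicate of a variable its original coefficient in $X$ or $Y$. Change the output threshold in the network of subsection 3.1 so that it tests

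$$X-2^{Mj}Y>\theta,\qquad \theta=2^{M+b_0-1}.$$

For large $n$ the same $\varepsilon$ still keeps all carried values in $[0,1]$.

Every member of $\mathcal T_j$ other than a singleton contributes $0$ to the left side. The singletons contribute less than $N2^M<\theta$ in absolute value altogether. The variable $\zeta^t$ contributes $2\theta$. Hence all labels are reproduced.

**A network with short weights does not.** Suppose a network of size at most $s$ and precision $n^c$ loads the examples. The two ends of each chosen edge have different patterns. So the edge is cut by one of the at most $H$ functions $\pm g_i$ from Lemma 2.1.

Since $\delta|J|<1$, a single copy is fitted for every $j$, by the linear part of one of these functions. Restrict attention to that copy, and divide the fitting form by its value at $\zeta$, which is a positive integer. We obtain $f^{(j)}\in V$ with coefficients of absolute value at most $2^\Lambda$, such that

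$$f^{(j)}(\zeta)=1,\qquad |f^{(j)}(\tau)|\le\tfrac1{10}\quad(\tau\in\mathcal T_j).$$

Let $D=\{0,\dots,M-1\}$, $\alpha_j(p,b)=f^{(j)}(x_{p,b})$ and $\beta_j(p,b)=-f^{(j)}(y_{p,b})$. Both matrices have rank at most $s$. The first class of $\mathcal T_j$ gives (I) and (II). One set from each class gives

$$\alpha_j(1,b+1)\ge2\alpha_j(1,b)-\tfrac3{10}.$$

Starting from $\alpha_j(1,b_0)=1$, we get $\alpha_j(1,M-1)\ge\frac7{10}\,2^{M-1-b_0}\ge\Gamma_0$, which is (III). This shift system contradicts Lemma 3.2. □

## 5 Conclusion and Open Problems

Short weights are available at no cost for the 3-node network of [3]. For deeper networks with $k\le\log n$ nodes, weights of $n^c$ bits can require size $2^{\Omega(k)}$, for every fixed $c$, however the architecture is changed. The simple simulation by polyhedral separation is therefore optimal up to the constant in the exponent. Several questions remain.

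- Our lower bound for precision $n^c$ is $2^{\Omega(k/c)}/c$. Can the constant in the exponent be made independent of $c$ for large $k$?
- Theorem 4.1 requires fixed sizes. Can a training set of polynomial size force long weights in all networks of size $n^{\delta}$, while being loaded by a much smaller network?
- Is there a comparable lower bound for floating-point weights, whose exponents are written in binary?

## References

[1] Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S., "Training fully connected neural networks is ∃ℝ-complete," *Advances in Neural Information Processing Systems 36*, 2023.

[2] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, **36**(1989): 929–965.

[3] DasGupta, B., Siegelmann, H. T., and Sontag, E., "On the complexity of training neural networks with continuous activation functions," *IEEE Transactions on Neural Networks*, **6**(1995): 1490–1504.

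[4] Develin, M., Santos, F., and Sturmfels, B., "On the rank of a tropical matrix," in *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005, pp. 213–242.

[5] Doron-Arad, I., and Mossel, E., "Why ReLU? A bit-model dichotomy for deep network training," arXiv:2602.19017, 2026.

[6] Erdős, P., "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, **51**(1945): 898–902.

[7] Goodman, J. E., Pollack, R., and Sturmfels, B., "Coordinate representation of order types requires exponential storage," *Proc. 21st ACM Symp. Theory of Computing*, 1989, pp. 405–410.

[8] Håstad, J., "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, **7**(1994): 484–492.

[9] Haussler, D., and Welzl, E., "ε-nets and simplex range queries," *Discrete & Computational Geometry*, **2**(1987): 127–151.

[10] He, S., and Papakonstantinou, P. A., "The effect of weight precision on the neuron count in deep ReLU networks," *Proc. 41st International Conference on Machine Learning*, 2024, pp. 18010–18018. See also ECCC report TR22-159.

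[11] Li, J., Reichman, D., Williams, R., and Wu, T., "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910, 2026.

[12] Maass, W., "Bounds for the computational power and learning complexity of analog neural nets," *SIAM J. Computing*, **26**(1997): 708–732.

[13] Muroga, S., *Threshold Logic and its Applications*, Wiley, 1971.

[14] O'Neil, P. E., "Hyperplane cuts of an n-cube," *Discrete Mathematics*, **1**(1971): 193–195.

[15] Pan, X., and Srikumar, V., "Expressiveness of rectifier networks," *Proc. 33rd International Conference on Machine Learning*, 2016.

[16] Tao, T., and Vu, V., "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Annals of Mathematics*, **169**(2009): 595–632.

[17] Vardi, G., Reichman, D., Pitassi, T., and Shamir, O., "Size and depth separation in approximating benign functions with neural networks," *Proc. 34th Conference on Learning Theory*, 2021.

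## APPENDIX

The argument adapts the classical bound on the number of cube edges that one hyperplane can cut [14].

**Proof of Lemma 4.1.** Choose $N$ with $20H\sqrt{3/N}\le\delta/4$.

Generate $u$ at random as follows. Independently in each copy, choose one of the three classes uniformly, and include each of its sets by an independent fair coin. Choose $t$ uniformly and independently of $u$. For each value of $t$, the probability that $\zeta^t\notin u$ is at least $1/2$.

Fix an affine function $g$ with linear part $f$. List the copies that satisfy $f(\zeta^t)>0$ but are not fitted by $f$, in decreasing order of $f(\zeta^t)$. Suppose $t$ is the $k$th copy in the list, and put $w=f(\zeta^t)$. Each of the first $k$ copies contains a copy of a member of $\mathcal T$ on which $|f|>w/10$. Designate one such set in each.

The number $r$ of designated sets whose classes are chosen is binomial with parameters $k$ and $1/3$. Hence $\mathbb E[1/(r+1)]\le3/(k+1)$.

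For $g$ to cut $(u,u+\zeta^t)$, we need $-w\le g(u)\le0$. Cover this interval by ten intervals of length $w/10$. Condition on the classes, and on all coins except those of the designated sets. The Littlewood–Offord–Erdős inequality and Jensen's inequality bound the probability of a cut by

$$10\,\mathbb E\big[(r+1)^{-1/2}\big]\le10\sqrt{3/k}.$$

Now sum over $k\le N$ and divide by $N$. The probability that we obtain an edge which $g$ cuts, although $f$ does not fit copy $t$, is at most $20\sqrt{3/N}$.

Suppose the linear parts of $H$ affine functions leave more than $\delta N$ copies unfitted. With probability at least $\delta/2$ we obtain an edge whose $t$ is one of these copies. So with probability at least $\delta/2-20H\sqrt{3/N}\ge\delta/4$ we obtain an edge that none of the functions cuts. Conditioning on obtaining an edge can only increase this probability.

Regard edges as points of $\mathbb R^{2N|I|}$. The set of edges left uncut by $H$ affine functions is a Boolean combination of $O(H)$ halfspaces. These sets therefore have VC dimension $O_H(N|I|)$. A $(\delta/4)$-net for them has $O_{H,\delta}(|I|)$ edges and has the required property. □
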